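# The Limits of Disguised Encoding for Remote State Estimation Secrecy with no Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that receives no acknowledgments can try to protect the state by sending packets that look like the state and are decoded with a pre-arranged seed. We determine how much secrecy such a disguise permits. We consider a marginally stable or unstable linear plant with nondegenerate Gaussian noise, real-valued packets, and computationally unbounded adversaries. Packets are received i.i.d. with positive probabilities $\mu<1$, $\mu_e$ and $\mu_w$ by the legitimate estimator, an eavesdropper, and a warden who tests whether the stream is plant data. Among all encoders with $K$ equally likely seeds that let the legitimate estimator track the state and are disguised from the warden, the infimum of the eavesdropper's tracking probability is $0$ if $\max(\mu_e,\mu_w)<\mu$, and $1/K$ otherwise. In particular, if $\mu_w\ge\mu$, an eavesdropper who learns the seed keeps its error bounded in probability, however poor its channel. If the stream has exactly the law of the state process and there is no seed, no encoder achieves perfect secrecy in mean square unless unencoded transmission already does.

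## I. INTRODUCTION

A wireless sensor that reports the state of a plant also reports it to anyone within range. State secrecy schemes aim to keep the legitimate estimator's error bounded while an eavesdropper's error diverges.

With packet acknowledgments, this can be achieved almost surely for unstable plants [2]. Without them, random withholding of packets makes the expected error of an eavesdropper with a worse channel diverge, although its realized error is small infinitely often [3].

Kennedy, Ford, Quevedo and Dressler [1] add a further idea, which we call *disguise*. Their sensor uses a pre-arranged pseudo-random seed to replace some states by masked innovations, and each packet has the same mean and covariance as the state. They analyze three particular eavesdroppers, and leave open the problem of secrecy against an intelligent eavesdropper that learns the scheme. Related later schemes transmit noise packets [4] or use keyed encryption [5].

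As further background, a single secret bit can mirror a symmetric trajectory, which preserves its law and maximizes the eavesdropper's mean square error [6]. That protection ends when the bit is guessed. In information theory, Hou and Kramer [7] show that stealth against the eavesdropper costs no secrecy capacity. Covert communication needs no key when the receiver's channel is better than the warden's [8], [9]. These are rate results for memoryless cover traffic. Here the cover is a Markov process, and its memory already conveys the state reliably, with no key, in full view of the warden. The question is whether it can convey the state *secretly*.

In this article we answer that question for arbitrary nonlinear, randomized encoders and optimal eavesdroppers.

*Summary of contributions:* Under the assumptions of Section II, we show the following.

1. If the packets received by the legitimate estimator can pass for plant data, and that estimator tracks the state, then so does every eavesdropper with $\mu_e>0$ who knows the seed.
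2. If both adversaries have worse channels than the legitimate estimator, a seedless encoder is disguised and denies tracking to an eavesdropper who knows the whole scheme. For marginally stable plants it has no asymptotic cost in mean square error.
3. We find the optimal tracking probability for every seed size and all channel qualities, including the boundary $\mu_w=\mu$.
4. For exactly disguised seedless encoders we prove a mean square impossibility result. For a scalar unstable plant and a weaker eavesdropper with $(1-\mu_e)A^2<1$, no such encoder with bounded legitimate error gives a better error ratio than sending the state.

Our lower bounds use the detectability lemma of quantum many-body theory [10], [11], the spectral gap of the East model [12], [13], the Hermite analysis of Gaussian Gibbs samplers [14], and a sequential coupling in the style of Marton [15]. Our seedless encoder combines Shamir's secret sharing [16] with the familiar embedding of data in low-order digits, in the spirit of [7].

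Section II gives the model. Section III defines disguise and presents two encoders, which Section IV analyzes. Section V gives the limits that apply to all encoders, and Section VI derives the threshold. Section VII applies the results to a microgrid model, and Section VIII concludes.

## II. REMOTE STATE ESTIMATION WITH AN EAVESDROPPER AND A WARDEN

### A. System Dynamics

As in [1], the state $x_k\in\mathbb R^n$ follows
$$x_{k+1}=Ax_k+w_k. \tag{1}$$
Here $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_k\sim\mathcal N(0,Q)$ are independent, $\Sigma_0,Q\succ0$, and the spectral radius $\rho$ of $A$ is at least one. The covariance $\Sigma_k$ of $x_k$ satisfies $\operatorname{tr}\Sigma_k\to\infty$ and $\operatorname{tr}\Sigma_k=\rho^{2k}e^{o(k)}$. Let $r$ be the size of the largest Jordan block of $A$ on the unit circle, with $r=0$ if there is none.

### B. Channel Model

The sensor and the legitimate estimator share a seed $\kappa$, uniform on $\{1,\dots,K\}$. The packet $z_k\in\mathbb R^n$ is any measurable function of $x_{0:k}$, the seed, and private sensor randomness. The plant, the seed and this randomness are independent. An encoder is *seedless* if it does not use $\kappa$. The encoder and the model are public.

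A receiver of *quality* $p$ has i.i.d. reception indicators $\gamma_k$ with $\mathbb P(\gamma_k=1)=p$, independent of the plant and the encoder. It observes $y_k=z_k$ if $\gamma_k=1$, and $y_k=*$ otherwise. The legitimate estimator, the eavesdropper and the warden have respective qualities
$$0<\mu<1,\qquad 0<\mu_e\le1,\qquad 0<\mu_w\le1 .$$
The warden may be the eavesdropper itself, or a separate party such as a network monitor. Unless stated otherwise, neither knows the seed. A receiver can simulate any lower quality by discarding packets at random, which we call *thinning*.

### C. Minimum Mean Square Error Estimation

Let $\bar P_k(p)$ be the expected error covariance of the minimum mean square error estimate of $x_k$ from $(\kappa,y_{0:k})$ at quality $p$. For unencoded transmission, $z_k=x_k$, it equals
$$P^\circ_k(p)=(1-p)^{k+1}A^k\Sigma_0(A^k)^{\mathsf T}+\sum_{j=0}^{k-1}(1-p)^{j+1}A^jQ(A^j)^{\mathsf T}.$$
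Its trace is bounded if $(1-p)\rho^2<1$, and tends to infinity otherwise.

Let $D_t(p)$ be the expected error covariance at time $t$ given $\gamma_t=1$. The noises $w_t,w_{t+1},\dots$ are independent of $(\kappa,x_{0:t},z_{0:t})$. Conditioning on the last reception time therefore gives, for every encoder,
$$\bar P_k(p)=P_k^\circ(p)+\sum_{t=0}^kp(1-p)^{k-t}A^{k-t}D_t(p)(A^{k-t})^{\mathsf T}. \tag{2}$$

## III. DISGUISED ENCODING

### A. State Secrecy and Disguise

We first recall the secrecy notion of [1], [3], which we need only for seedless encoders.

**Definition 1 (Perfect Secrecy).** A seedless encoder achieves perfect secrecy if $\sup_k\operatorname{tr}\bar P_k(\mu)<\infty$ and $\operatorname{tr}\bar P_k(\mu_e)\to\infty$.

An expected error can diverge because of rare events, so we also measure how often a receiver is close to the state.

**Definition 2 (Tracking).** The tracking probability of a receiver is
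$$\lim_{M\to\infty}\ \liminf_{k\to\infty}\ \sup_{\hat x_k}\ \mathbb P(\|x_k-\hat x_k\|\le M),$$
where $\hat x_k$ ranges over possibly randomized functions of its information at time $k$. We write $T_e$ for the eavesdropper's value. An encoder is *reliable* if the legitimate estimator's value is one.

Bounded mean square error implies reliability. If some estimate is within $M$ of the state with probability $1-\eta$, a posterior sample is within $2M$ with probability at least $1-2\eta$. Tracking probability one therefore means that a single estimator has error bounded in probability.

Let $\mathsf L_p$ be the law of $(y_k)_{k\ge0}$ at quality $p$, and let $\mathsf R_p$ be the reference law obtained when $z_k=x_k$. We write TV for total variation distance.

**Definition 3 (Disguise).** An encoder is *disguised* if $\mathsf L_{\mu_w}\ll\mathsf R_{\mu_w}$. It is *$\varepsilon$-disguised* if in addition $\mathrm{TV}(\mathsf L_{\mu_w},\mathsf R_{\mu_w})\le\varepsilon$. It is *exactly disguised* if the processes $(z_k)$ and $(x_k)$ have the same law.

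Disguise only forbids a test that detects the encoding with positive probability and never raises a false alarm. Unlike the moment condition of [1], it concerns the stream rather than single packets.

### B. Encoding Mechanisms

*Sharing encoder.* Suppose $\max(\mu_e,\mu_w)<q<\mu$, and fix integers $k_0\ge1$ and $\ell_0,\ell_1,\dots\ge0$. For each $k\ge k_0$, let $[x_k]$ be a quantization of $x_k$ with finitely many values and $E\|x_k-[x_k]\|^2\le1/k$. Label these values by elements of a finite field of characteristic two that contains distinct nonzero elements $a_{k,0},\dots,a_{k,k-1}$.

Independently for each $k$, the sensor privately draws a uniform polynomial $\phi_k$ over this field, of degree less than $t_k=\lceil qk\rceil$. It forms the symbols
$$s_{k,i}=\phi_k(a_{k,i})\quad(i<k),\qquad s_{k,k}=\phi_k(0)+[x_k].$$
The *payload* of packet $i$ is the bit string formed by the $s_{k,i}$ with $k\ge\max(i,k_0)$. It depends on the plant only through $x_i$.

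The sensor also simulates an independent copy $(c_k)$ of (1). Let $F_i(v)=\Phi(\Sigma_i^{-1/2}v)$, where the standard normal distribution function $\Phi$ acts on each coordinate. To form $z_i$, keep the first $\ell_i$ binary digits of each coordinate of $F_i(c_i)$, overwrite all other digits with the payload, and apply $F_i^{-1}$.

*Shift encoder.* Let $Av=\lambda v$ with $v\ne0$ and $|\lambda|=\rho$, taking $v$ real if $\lambda$ is real. For $\beta>0$, send
$$z_k=x_k+\kappa\chi_k,\qquad \chi_k=\begin{cases}\beta\operatorname{Re}(\lambda^kv),&\rho>1,\\ \beta\ln(k+1)\operatorname{Re}(\lambda^kv),&\rho=1.\end{cases}$$

## IV. STATE ESTIMATION PERFORMANCE

In this section we give the performance of the two encoders. Let $d(q\|\mu)$ be the relative entropy, in nats, between Bernoulli laws of means $q$ and $\mu$.

**Theorem 4.1.** Let $\max(\mu_e,\mu_w)<q<\mu$ and $\varepsilon>0$. For suitable $k_0$ and $(\ell_i)$, the seedless sharing encoder has the following properties.

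1. It is $\varepsilon$-disguised, and each $z_k$ has exactly the law of $x_k$.
2. It gives $T_e=0$, and $\bar P_k(\mu_e)\succeq(1-\varepsilon)\Sigma_k$ for all $k$.
3. It is reliable. If $d(q\|\mu)>2\ln\rho$, then $\operatorname{tr}\bar P_k(\mu)-\operatorname{tr}P_k^\circ(\mu)\to0$ and perfect secrecy is achieved.

*Proof:* See Appendix A. ∎

The condition in item 3 always holds when $\rho=1$. The encoder uses the unlimited precision of real packets, so the theorem is an existence result.

**Proposition 4.2.** For every $\varepsilon>0$ and all small enough $\beta$, the shift encoder is reliable and $\varepsilon$-disguised, and gives $T_e\le1/K+\varepsilon$. This holds even if $\mu_e=\mu_w=1$.

*Proof:* The legitimate estimator subtracts $\kappa\chi_k$, so the encoder is reliable. Given $\kappa=j$, the stream is (1) with $x_0$ shifted by $j\chi_0$ and $w_k$ shifted by $j(\chi_{k+1}-A\chi_k)$. These shifts are square summable and proportional to $\beta$. By the Cameron–Martin theorem, for small $\beta$ each of the $K$ conditional laws is equivalent to $\mathsf R_1$ and within $\varepsilon$ of it in TV. This gives the disguise, and shows that $\kappa$ cannot be guessed from $(z_k)$ with probability above $1/K+\varepsilon$.

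If $\lambda$ is not real, then $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent. Hence $\|\chi_k\|\to\infty$ in all cases. Once $\|\chi_k\|>2M$, an estimate within $M$ of $x_k$, together with $z_k$, identifies $\kappa$. ∎

## V. EAVESDROPPER ESTIMATION PERFORMANCE

In this section we consider arbitrary encoders. We first compare two channel qualities on a Gaussian trajectory, and then treat exact and inexact disguise.

### A. Comparison of Channel Qualities

For a window $u=(u_0,\dots,u_{N+1})$, let $V_p(u)$ consist of both endpoints and of the interior points as observed at quality $p$. For a square integrable scalar function $f$ of $u$, let
$$\mathcal M_p(f)=E\big(f-E[f\mid V_p(u)]\big)^2 .$$

**Lemma 5.1.** Let $u_i=Au_{i-1}+e_i$, where the $e_i$ are independent centered Gaussians with covariances in $\{Q,\Sigma_0\}$, independent of $u_0$. There is $c\ge1$, depending only on $A,Q,\Sigma_0$, such that for every $N$, every law of $u_0$ and every $f$,
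$$\mathcal M_{\mu_e}(f)\le C\,\mathcal M_\mu(f),\qquad C=\frac{c}{(1-\mu)\,\mu_e^{2r}} .$$

*Proof:* See Appendix C. ∎

The constant does not depend on $N$, although the chance that a weaker receiver sees as many packets as a stronger one is exponentially small in $N$.

### B. Exact Disguise

**Theorem 5.2.** Every exactly disguised seedless encoder satisfies $D_t(\mu_e)\preceq C\,D_t(\mu)$ for all $t$. Some encoder of this kind achieves perfect secrecy if and only if
$$(1-\mu)\rho^2<1\le(1-\mu_e)\rho^2,$$
that is, if and only if unencoded transmission does.

*Proof:* Take the window $u=(0,z_0,\dots,z_t)$. For $v\in\mathbb R^n$ and $f=E[v^{\mathsf T}x_t\mid z_{0:t}]$, orthogonality gives
$$v^{\mathsf T}D_t(p)v=E(v^{\mathsf T}x_t-f)^2+\mathcal M_p(f).$$
Lemma 5.1 and $C\ge1$ prove the first claim.

If $\bar P_k(\mu)$ is bounded, then (2) shows that $(1-\mu)\rho^2<1$ and that $D_t(\mu)$ is bounded. Hence $D_t(\mu_e)$ is bounded. By (2), so is $\bar P_k(\mu_e)$ whenever $(1-\mu_e)\rho^2<1$. For the converse, take $z_k=x_k$. ∎

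It is assumed throughout [1] that $(1-\mu_e)\rho^2<1$. Under that assumption, extending the moment condition of [1] to the law of the whole stream rules out perfect secrecy without a secret seed. When every mode is unstable, more is true.

**Theorem 5.3.** Suppose all eigenvalues of $A$ lie outside the unit circle. Consider an exactly disguised seedless encoder with $\sup_k\operatorname{tr}\bar P_k(\mu)<\infty$. Then $E[x_t\mid z_{0:t}]=E[x_t\mid z_t]$, so $D_t(p)$ does not depend on $p$. If moreover $n=1$, $\mu_e\le\mu$ and $(1-\mu_e)A^2<1$, then
$$\frac{\limsup_k\bar P_k(\mu_e)}{\limsup_k\bar P_k(\mu)}\le\frac{1-\mu_e}{1-\mu}\cdot\frac{1-(1-\mu)A^2}{1-(1-\mu_e)A^2}, \tag{3}$$
with equality for unencoded transmission.

*Proof:* See Appendix D. ∎

### C. Inexact Disguise

We now assume only that the legitimate estimator's *received* packets resemble plant data. The full stream may be far from Gaussian, so Lemma 5.1 does not apply to it. The first step shows that an observation which looks like independent symbols cannot reliably carry even one bit.

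**Lemma 5.4.** For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$ and $\mu$, with the following property. Let $\xi\in\{0,1\}$ and $z_1,\dots,z_N\in\mathbb R^n$ have any joint law. Let $Y$, with law $\mathsf L$, be the observation of $z$ at quality $\mu$. Let $\mathsf R$ be the corresponding law for independent symbols with arbitrary laws $\pi_1,\dots,\pi_N$. If $\mathrm{TV}(\mathsf L,\mathsf R)\le\varepsilon$, and $\mathbb P(g(Y)\ne\xi)\le\varepsilon$ for some binary function $g$, then $\min_b\mathbb P(\xi=b)<\delta$.

*Proof:* See Appendix E. ∎

A plant trajectory does carry bits reliably, for example the sign of a diverging mode. The next result shows that all such bits are public.

**Proposition 5.5.** For every $\eta>0$ there is $\varepsilon>0$, independent of $N$, with the following property. Let $\xi\in\{0,1\}$ and $z=(z_0,\dots,z_{N+1})$ have any joint law. Let $u$ follow (1), with $u_0$ distributed as $z_0$. Suppose that, for some binary function $g$,
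$$\mathrm{TV}\big(V_\mu(z),V_\mu(u)\big)\le\varepsilon,\qquad \mathbb P\big(g(V_\mu(z))\ne\xi\big)\le\varepsilon .$$
Then $\xi$ can be estimated from $V_{\mu_e}(z)$ with error probability at most $\eta$.

*Proof:* See Appendix F. ∎

The proof runs the legitimate decoder on a genuine plant trajectory and shows that its output hardly depends on which packets were dropped. The output is then close to a function of the trajectory alone, to which Lemma 5.1 applies.

**Theorem 5.6.** Let $0<\mu<1$ and $\mu_e>0$.

1. If a reliable encoder satisfies $\mathsf L_\mu\ll\mathsf R_\mu$, then an eavesdropper who knows the seed has tracking probability one. Without the seed, $T_e\ge1/K$.
2. For every $\eta>0$ there is $\varepsilon>0$ such that every reliable seedless encoder with $\mathrm{TV}(\mathsf L_\mu,\mathsf R_\mu)\le\varepsilon$ has $T_e\ge1-\eta$.

*Proof:* See Appendix G. ∎

By thinning, item 1 covers every reliable encoder that is disguised from a warden with $\mu_w\ge\mu$. The warden need not know the seed. The conclusion concerns boundedness in probability; we do not claim a mean square bound under inexact disguise.

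## VI. ENCODING DESIGN FOR SECRECY

We now combine the preceding results.

**Theorem 6.1.** Under the assumptions of Section II, the infimum over all reliable disguised encoders with $K$ seeds is
$$\inf T_e=\begin{cases}0,&\max(\mu_e,\mu_w)<\mu,\\[2pt] 1/K,&\max(\mu_e,\mu_w)\ge\mu.\end{cases}$$
The same holds over reliable $\varepsilon$-disguised encoders, for every $\varepsilon>0$.

*Proof:* The first case is Theorem 4.1. In the second case, Proposition 4.2 gives the upper bound. If $\mu_w\ge\mu$, Theorem 5.6 gives the lower bound. If $\mu_e\ge\mu$, the eavesdropper thins its observations, guesses the seed, and runs the legitimate estimator. ∎

Against a warden with $\mu_w\ge\mu$, a channel advantage over the eavesdropper does not lower the optimal tracking probability at all. A seed of $b$ bits gives the value $2^{-b}$ for every $\mu_e>0$. The case $K=1$ settles the open problem of [1] for disguised encoders, with secrecy measured by tracking: secrecy against an eavesdropper who knows everything that was pre-arranged is possible exactly when $\max(\mu_e,\mu_w)<\mu$.

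## VII. APPLICATION TO POWER SYSTEMS

The linear microgrid model of [1] has $A=I_2$, $Q=10^{-5}I_2$ and $\mu=0.6$. Unencoded transmission gives the limiting mean square error $\frac43\times10^{-5}$. The scheme of [1] sends the state with probability $\mu_d<1$. It multiplies this error by $1/\mu_d$, and the smart eavesdropper of [1] still has bounded error.

If $\mu_e=\mu_w=0.5$, the sharing encoder keeps the limiting error at $\frac43\times10^{-5}$ with no seed, while the optimal eavesdropper's mean square error grows linearly in $k$. If instead $\mu_w=0.6$, then under every reliable disguised encoder an eavesdropper who learns the seed tracks the storage levels, even when it intercepts one packet in a thousand.

## VIII. CONCLUSIONS

We have found the exact limit of disguised encoding without acknowledgments, as measured by the eavesdropper's tracking probability. If both adversaries have worse channels than the legitimate estimator, no seed is needed. Otherwise the eavesdropper can track the state at least as often as it can guess the seed.

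Two problems remain open. One is whether the condition $d(q\|\mu)>2\ln\rho$ is needed for the mean square conclusion of Theorem 4.1. The other is whether the eavesdropper of Theorem 5.6 can be made computationally efficient.

## APPENDIX

### A. Performance of the Sharing Encoder

*Proof of Theorem 4.1.* The values of $\phi_k$ at any $t_k$ distinct points are independent and uniform, and they determine $\phi_k$. Hence any $t_k$ or fewer of $s_{k,0},\dots,s_{k,k}$ are jointly uniform and independent of the plant, while $s_{k,k}$ and any $t_k$ others determine $[x_k]$.

In particular, each payload is a string of independent fair bits. So $F_i(z_i)$ is uniform on the unit cube, $z_i$ has the law of $x_i$, and the payload can almost surely be read from $z_i$.

*The cover.* Let $O_i$ be the Markov kernel on sequences that overwrites the chosen digits at time $i$ with fresh fair bits. Given all other terms of $(c_k)$, the vector $F_i(c_i)$ has a positive density on the unit cube. The kernel $O_i$ averages this density over dyadic cubes of side $2^{-\ell_i}$. Thus $\mathsf R_1O_i\ll\mathsf R_1$. By martingale convergence and dominated convergence, we can choose $\ell_i$ so that $\mathrm{TV}(\mathsf R_1O_i,\mathsf R_1)\le\varepsilon2^{-i-2}$.

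The kernels commute, so the laws $\mathsf R_1O_0\cdots O_i$ have TV increments at most $\varepsilon2^{-i-2}$. By induction, each is absolutely continuous with respect to $\mathsf R_1$. Their limit is the law of the stream $\tilde c$ whose payloads are all independent fair strings. That law is therefore absolutely continuous with respect to $\mathsf R_1$ and within $\varepsilon/2$ of it.

*The adversaries.* Let $p\in\{\mu_e,\mu_w\}$. Call $k\ge k_0$ *exposed* if more than $t_k$ of the packets $0,\dots,k$ are received. By the Chernoff bound, this has probability at most $e^{-(k+1)d(q\|p)}$. Almost surely only finitely many $k$ are exposed. For large $k_0$, none is exposed with probability at least $1-\varepsilon/2$.

Condition on the whole reception pattern. The received payloads consist of a finite string $b$, which comes from the exposed $k$, and of fair bits independent of $b$ and the plant. Their law is absolutely continuous with respect to that of fair bits, and equal to it if no $k$ is exposed. The observation is a fixed function of these payloads and the independent cover. Comparing it with the observation of $\tilde c$ proves item 1.

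If no $k$ is exposed, the observation is independent of the plant, which gives $\bar P_k(\mu_e)\succeq(1-\varepsilon)\Sigma_k$. In general, summing over the possible strings $b$ gives
$$\mathbb P(\|x_k-\hat x_k\|\le M\mid\gamma)\le\min\Big\{1,\ 2^{|b|}\sup_v\mathbb P(\|x_k-v\|\le M)\Big\}$$
for every estimator. The supremum tends to zero because $\|\Sigma_k\|\to\infty$. Bounded convergence gives $T_e=0$.

*The legitimate estimator.* Let $k$ be large enough that $t_k\ge k_0$. Except with probability at most $e^{-k(d(q\|\mu)-o(1))}$, more than $t_k$ packets have arrived by time $k$. The last reception time $\tau$ is then at least $t_k$, and at least $t_k\ge t_\tau$ packets arrived earlier. So $[x_\tau]$ is known.

Use the estimate $A^{k-\tau}[x_\tau]$, or zero in the exceptional case. Since $k-\tau$ has a geometric tail, the encoder is reliable. The mean square error is at most
$$\operatorname{tr}P_k^\circ(\mu)+\frac1{t_k}\sum_{j\ge0}(1-\mu)^j\|A^j\|^2+e^{-k(d(q\|\mu)-o(1))}\operatorname{tr}\Sigma_k .$$
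If $d(q\|\mu)>2\ln\rho$, then $(1-\mu)\rho^2<1$, because $d(q\|\mu)\le-\ln(1-\mu)$. The first term is then bounded and the other two tend to zero. Equation (2) gives the matching lower bound. ∎

### B. Two Layers of Projections

The following is a form of the detectability lemma [10], and the proof follows [11].

**Lemma B.1.** Let $\Pi_1,\dots,\Pi_N$ be orthogonal projections on a Hilbert space, with $\Pi_i\Pi_j=\Pi_j\Pi_i$ for $|i-j|\ge2$. Let $\Pi_{\rm o}$ and $\Pi_{\rm e}$ be the products over odd and even indices. For a vector $f$, put
$$\Delta=\|f-\Pi_{\rm o}f\|+\|f-\Pi_{\rm e}f\|,\qquad h=\Pi_{\rm e}\Pi_{\rm o}f .$$
Then $\|f-h\|\le\Delta$ and $\sum_i\|h-\Pi_ih\|^2\le2\Delta^2$.

*Proof.* Let $g=\Pi_{\rm o}f$. We have
$$f-h=(I-\Pi_{\rm e})f+\Pi_{\rm e}(f-g),\qquad g-h=(I-\Pi_{\rm e})f+(I-\Pi_{\rm e})(g-f),$$
so both vectors have norm at most $\Delta$.

The even terms of the sum vanish. For even $j$, let $g_j$ be $g$ after applying all even projections of index at most $j$. These products are decreasing projections, so the increments $g_j-g_{j-2}$ are orthogonal. They sum to $h-g$.

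For odd $i$, commutation gives $(I-\Pi_i)g_{i-3}=0$ and
$$\|(I-\Pi_i)h\|\le\|(I-\Pi_i)g_{i+1}\|\le\|g_{i+1}-g_{i-3}\| .$$
Each increment appears for at most two values of $i$. The sum is therefore at most $2\|g-h\|^2$. ∎

### C. Comparison of Channel Qualities

*Proof of Lemma 5.1.* Condition on $u_0$ and work in $L^2$. The positive constants $c_1,c_2,\dots$ depend only on $A,Q,\Sigma_0$. For $U\subseteq\{1,\dots,N\}$, let $\Pi_U$ be conditional expectation given all $u_j$ with $j\notin U$, and write $\Pi_i=\Pi_{\{i\}}$. Then $\mathcal M_p(f)=E\|f-\Pi_Uf\|^2$, where $U$ is the random set of dropouts.

Call the maximal intervals of $U$ its *gaps*. By the Markov property, the gaps are independent given the points outside $U$. So $\Pi_U$ is the product of the commuting projections $\Pi_G$ over the gaps $G$. In particular Lemma B.1 applies. Let $\Delta$ and $h$ be as in that lemma.

*Step 1: the stronger receiver.* Revealing all even points can only lower the error. At quality $\mu$,
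$$E\,\Pi_{U\cap\text{odd}}=\prod_{i\text{ odd}}\big(\mu I+(1-\mu)\Pi_i\big)\preceq\Pi_{\rm o}+\mu(I-\Pi_{\rm o}).$$
Hence $\mathcal M_\mu(f)\ge(1-\mu)\|f-\Pi_{\rm o}f\|^2$. The same holds for $\Pi_{\rm e}$, so
$$\Delta^2\le4\mathcal M_\mu(f)/(1-\mu). \tag{4}$$

*Step 2: one gap.* Let $G$ be an interval of length $\ell$. Given the other points, $u_G$ is Gaussian with a precision matrix $\Lambda$ whose diagonal blocks satisfy $\|\Lambda_{ii}\|\le c_1$. For $v=(v_1,\dots,v_\ell)$, set $v_0=v_{\ell+1}=0$ and $b_j=v_j-Av_{j-1}$. Then $v^{\mathsf T}\Lambda v\ge c_2\sum_{j=1}^{\ell+1}\|b_j\|^2$.

Let $\Psi$ be the spectral projection of $A$ onto its eigenvalues in the closed unit disc. The matrix $A$ is invertible on the range of $I-\Psi$. Solving forward and backward gives
$$\Psi v_j=\sum_{i\le j}A^{j-i}\Psi b_i,\qquad (I-\Psi)v_j=-\sum_{i>j}A^{j-i}(I-\Psi)b_i .$$
We have $\sum_{j<\ell}\|A^j\Psi\|\le c_3\ell^r$ and $\sum_{j\ge1}\|A^{-j}(I-\Psi)\|\le c_3$. Young's convolution inequality gives $\|v\|\le2c_3\ell^r\|b\|$. Thus $\Lambda\succeq c_4\ell^{-2r}I$.

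Standardize the centered vector $u_G$ by $\Lambda^{1/2}$, and let $J_i$ be the inclusion of block $i$. In these coordinates, $\Pi_i$ integrates out the subspace with orthogonal projector
$$\Gamma_i=\Lambda^{1/2}J_i\Lambda_{ii}^{-1}J_i^{\mathsf T}\Lambda^{1/2},\qquad\text{and}\qquad\sum_{i\in G}\Gamma_i\succeq\Lambda/c_1 .$$
The span of the Hermite polynomials of degree $j\ge1$ is isometric to the space of symmetric $j$-tensors. On it, $\Pi_i$ acts as $(I-\Gamma_i)^{\otimes j}\preceq(I-\Gamma_i)\otimes I^{\otimes(j-1)}$. Hence $\sum_{i\in G}(I-\Pi_i)\succeq(c_4/c_1)\ell^{-2r}I$ in every positive degree. Averaging over the points outside $G$ yields
$$\|h-\Pi_Gh\|^2\le c_5\,\ell^{2r}\sum_{i\in G}\|h-\Pi_ih\|^2. \tag{5}$$

*Step 3: the weaker receiver.* Commuting projections satisfy $I-\prod_G\Pi_G\preceq\sum_G(I-\Pi_G)$. At quality $\mu_e$, the length of the gap containing a given $i$ is dominated by one plus two geometric variables of parameter $\mu_e$. Its moment of order $2r$ is at most $c_6\mu_e^{-2r}$. By (5) and Lemma B.1,
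$$\mathcal M_{\mu_e}(h)\le2c_5c_6\,\mu_e^{-2r}\Delta^2 .$$
Finally, $\mathcal M_{\mu_e}(f)\le2\|f-h\|^2+2\mathcal M_{\mu_e}(h)$, and (4) completes the proof. ∎

### D. Plants with Only Unstable Modes

*Proof of Theorem 5.3.* Let $\Omega=\sup_k\operatorname{tr}\bar P_k(\mu)$. Fix $t$, and put $f_t=E[x_t\mid z_{0:t}]$ and $g_k=E[x_k\mid z_{t:k}]$ for $k>t$. The first $t$ packets are all dropped with probability $(1-\mu)^t$, so $E\|x_k-g_k\|^2\le\Omega(1-\mu)^{-t}$.

Causality gives $E[x_k\mid z_{0:t}]=A^{k-t}f_t$. Since $(z_k)$ is Markov, $E[g_k\mid z_{0:t}]=E[g_k\mid z_t]$. Therefore
$$E\big\|f_t-A^{t-k}E[g_k\mid z_t]\big\|^2\le\|A^{t-k}\|^2\,\Omega(1-\mu)^{-t}\to0\quad\text{as }k\to\infty .$$
So $f_t$ is a function of $z_t$, and $D_t(p)=\operatorname{Cov}(x_t-f_t)=:D_t$ for all $p$.

In the scalar case, let $\alpha=(1-\mu)A^2$ and $\alpha_e=(1-\mu_e)A^2$, so that $\alpha\le\alpha_e<1$. Let $X_k(p)=\bar P_k(p)-P^\circ_k(p)$, with $X_{-1}=0$. By (2), $\mu D_k=X_k(\mu)-\alpha X_{k-1}(\mu)$. Substituting in (2) at quality $\mu_e$ gives
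$$X_k(\mu_e)=\frac{\mu_e}{\mu}\Big[X_k(\mu)+(\alpha_e-\alpha)\sum_{j=1}^k\alpha_e^{j-1}X_{k-j}(\mu)\Big].$$
The coefficients are nonnegative. Their sum is at most $\frac{\mu_e}{\mu}\cdot\frac{1-\alpha}{1-\alpha_e}$, which is at most the right side of (3). That side equals $\lim_kP^\circ_k(\mu_e)/\lim_kP^\circ_k(\mu)$. Adding the two parts of $\bar P_k$ proves (3). ∎

### E. Independent Cover Symbols

*Proof of Lemma 5.4.* Suppose both values of $\xi$ have probability at least $\delta$, and let $\varepsilon<\delta$. We construct one observation $Y'$ that $g$ must decode both as $0$ and as $1$.

*Step 1: predictions are close to the reference.* Let $\mathsf L^b$ be the law of $Y$ given $\xi=b$. Let $\pi_i^b(\cdot\mid y_{<i})$ be the law of $z_i$ given $\xi=b$ and $Y_{<i}=y_{<i}$. With the squared Hellinger distance $H^2(\alpha,\beta)=1-\int\sqrt{d\alpha\,d\beta}$, put
$$h^b(y)=\sum_iH^2\big(\pi_i^b(\cdot\mid y_{<i}),\pi_i\big).$$
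The conditional laws of $Y_i$ under $\mathsf L^b$ and $\mathsf R$ have Hellinger affinity $1-\mu H^2(\pi^b_i,\pi_i)\le e^{-\mu H^2(\pi_i^b,\pi_i)}$. Integrating out $y_N,\dots,y_1$ in turn gives $\int e^{\mu h^b}\sqrt{d\mathsf L^b\,d\mathsf R}\le1$.

Since $\delta\mathsf L^b\le\mathsf L$, the measure $(\delta\mathsf L^b-\mathsf R)_+$ has mass at most $\varepsilon$. Also $\min(\delta\,d\mathsf L^b,d\mathsf R)\le\sqrt{d\mathsf L^b\,d\mathsf R}$. Hence, for $t>0$,
$$\mathsf L^b(h^b>t)\le(\varepsilon+e^{-\mu t})/\delta. \tag{6}$$

*Step 2: the coupling.* Generate $Y^0$ and $Y^1$ one coordinate at a time. At step $i$, put $\alpha_i=\pi_i^0(\cdot\mid Y^0_{<i})$ and $\beta_i=\pi_i^1(\cdot\mid Y^1_{<i})$. With probability $1-\mu$, set both coordinates to $*$. Otherwise draw them from the maximal coupling of $\alpha_i$ and $\beta_i$ in which the two residual draws are independent. Then $Y^b$ has law $\mathsf L^b$. Set $Y'_i=Y_i^0$ if $Y_i^0=Y_i^1$, and $Y_i'=*$ otherwise. The construction is symmetric in $0$ and $1$.

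It can be realized as follows. Draw $z$ from its law given $\xi=0$, draw an independent pattern $\gamma$, and let $Y^0$ be the resulting observation. Put
$$\theta_i=\Big(1-\frac{d\beta_i}{d\alpha_i}(z_i)\Big)_+ ,$$
where the ratio is that of the densities with respect to $\alpha_i+\beta_i$. When $\gamma_i=1$, *reject* with probability $\theta_i$ and draw $Y_i^1$ from the normalized measure $(\beta_i-\alpha_i)_+$. In all other cases set $Y_i^1=Y_i^0$.

Let $\mathcal G_{i-1}=\sigma(Y^0_{<i},Y^1_{<i})$. Because $Y^1_{<i}$ is a function of $Y^0_{<i}$ and independent randomness, $z_i$ has law $\alpha_i$ given $\mathcal G_{i-1}$. So this procedure does realize the coupling.

*Step 3: rejections resemble ordinary dropouts.* Let $v_i=E[\theta_i^2\mid\mathcal G_{i-1}]$. The inequality $(a-b)_+^2/a\le4(\sqrt a-\sqrt b)^2$ and the triangle inequality for $H$ give
$$v_i\le8H^2(\alpha_i,\beta_i)\le16\big(H^2(\alpha_i,\pi_i)+H^2(\beta_i,\pi_i)\big).$$
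Let $\sigma_i$ be the indicator of $v_1+\dots+v_i\le32t$, which is $\mathcal G_{i-1}$-measurable. By (6), all $\sigma_i$ equal one except with probability at most $2(\varepsilon+e^{-\mu t})/\delta$.

Obtain $\gamma'$ from $\gamma$ by setting $\gamma_i'=0$ at every rejection with $\sigma_i=1$. If all $\sigma_i$ equal one, then $Y'$ is the observation of $z$ through $\gamma'$.

The past $\gamma'_{<i}$ is $\mathcal G_{i-1}$-measurable. Given $z$ and $\mathcal G_{i-1}$, the variable $\gamma_i'$ is Bernoulli with mean $\mu(1-\sigma_i\theta_i)$. The chain rule, convexity of relative entropy, and the bound $d(a\|\mu)\le(a-\mu)^2/(\mu(1-\mu))$ give
$$\mathrm{KL}\big((z,\gamma')\,\|\,(z,\gamma)\big)\le\frac{\mu}{1-\mu}\,E\sum_i\sigma_iv_i\le\frac{32\mu t}{1-\mu}.$$

Under $(z,\gamma)$, the decoder outputs $1$ with probability at most $\varepsilon/\delta$. For any event $B$, data processing gives $\mathbb P'(B)\ln(1/\mathbb P(B))\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\ln2$. Therefore
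$$\mathbb P\big(g(Y')=1\big)\le\frac{2(\varepsilon+e^{-\mu t})}{\delta}+\frac{32\mu t/(1-\mu)+\ln2}{\ln(\delta/\varepsilon)} .$$
Choose $t$ large and then $\varepsilon$ small, depending only on $\delta$ and $\mu$, so that the right side is below $1/2$. By symmetry, $\mathbb P(g(Y')=0)<1/2$ as well. This is a contradiction. ∎

### F. Decoding One Bit

We use the following published result.

**East model inequality** ([12]; see [13, Theorem 3.2(i),(iii)]). For each $\mu\in(0,1)$ there is $c_\mu<\infty$ with the following property. Let $\gamma_0=1$ and let $\gamma_1,\dots,\gamma_N$ be i.i.d. Bernoulli with mean $\mu$. Then for all $N$ and all $h:\{0,1\}^N\to\mathbb R$,
$$\operatorname{Var}(h)\le c_\mu\sum_{i=1}^NE\big[\gamma_{i-1}\operatorname{Var}_i(h)\big], \tag{7}$$
where $\operatorname{Var}_i$ is the variance over $\gamma_i$ with the other coordinates fixed.

*Proof of Proposition 5.5.* If $\mu_e\ge\mu$, use thinning. Otherwise fix $\delta\in(0,1)$, take $\varepsilon_1\le\delta$ from Lemma 5.4, and set $\varepsilon=\delta\varepsilon_1$. Let $\gamma$ be the interior pattern at quality $\mu$, with $\gamma_0=1$. Put $G(\gamma,u)=g(V_\mu(u))$.

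*Step 1: separated packets do not affect the output.* Let $S=\{i\text{ odd}:\ i\le N,\ \gamma_{i-1}=1\}$. Let $W$ be the observation with the entries indexed by $S$ removed. Then $W$ determines $S$. Given $W$, the indicators $(\gamma_i)_{i\in S}$ are i.i.d. with mean $\mu$ and independent of the symbols and of $\xi$.

Any two indices of $S$ are separated by a received point. Under the reference law, the symbols $(u_i)_{i\in S}$ are therefore independent given $W$. Their conditional laws are defined for every value of $W$ by the Gaussian formulas.

Average over $W$ under the true law. The conditional decoding error has mean at most $\varepsilon$. By the triangle inequality, the TV distance between the true and reference conditional laws of the observation has mean at most $2\varepsilon$. By Markov's inequality, both are at most $\varepsilon_1$ outside a set of values of $W$ with true probability at most $3\delta$. This set has reference probability at most $4\delta$.

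Outside this set, Lemma 5.4 shows that one value of $\xi$ has conditional probability below $\delta$. Then $G$ takes that value with conditional probability at most $\delta+2\varepsilon_1\le3\delta$. Under the reference law, this gives
$$E\operatorname{Var}(G\mid W)\le7\delta. \tag{8}$$
The same argument applies with even indices in place of odd ones.

*Step 2: the pattern does not affect the output.* On $L^2(\gamma,u)$, let $\Pi_i$ average over $\gamma_i$ when $\gamma_{i-1}=1$, and act as the identity otherwise. These are orthogonal projections, and they commute when $|i-j|\ge2$. The product $\Pi_{\rm o}$ is conditional expectation given $u$ and the indicators outside $S$, which together determine $W$. So (8) gives $\|G-\Pi_{\rm o}G\|^2\le7\delta$, and likewise for $\Pi_{\rm e}$.

Apply Lemma B.1 to $G$, with $\Delta^2\le28\delta$. We have $\|h-\Pi_ih\|^2=E[\gamma_{i-1}\operatorname{Var}_i(h)]$. Applying (7) for each fixed $u$ gives $\|h-E[h\mid u]\|^2\le2c_\mu\Delta^2$. The function of $u$ closest to $G$ is $f=E[G\mid u]$, so
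$$\|G-f\|^2\le28\big(1+\sqrt{2c_\mu}\big)^2\delta=:\delta' .$$

*Step 3: the eavesdropper's decoder.* Since $G$ is a function of $V_\mu(u)$, we have $\mathcal M_\mu(f)\le\delta'$. Lemma 5.1 gives $\mathcal M_{\mu_e}(f)\le C\delta'$. Let $g_e$ be $E[f\mid V_{\mu_e}(u)]$ rounded to $\{0,1\}$, and generate $V_{\mu_e}$ by thinning $V_\mu$. By Chebyshev's inequality,
$$\mathbb P\big(g_e(V_{\mu_e}(u))\ne g(V_\mu(u))\big)\le4(1+\sqrt C)^2\delta' .$$
This event depends only on $V_\mu$ and the independent thinning, so replacing $u$ by $z$ raises its probability by at most $\varepsilon$. Hence $g_e(V_{\mu_e}(z))$ differs from $\xi$ with probability at most $4(1+\sqrt C)^2\delta'+2\varepsilon$. This is at most $\eta$ for small $\delta$. ∎

### G. Tracking the State

*Proof of Theorem 5.6.* First let the encoder be seedless. Let $\mathsf L^{(m)}$ agree with $\mathsf L_\mu$ on $y_{0:m}$ and continue with the conditional law of $\mathsf R_\mu$. Put $\varepsilon_m=\mathrm{TV}(\mathsf L_\mu,\mathsf L^{(m)})$.

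The triangle inequality gives $\varepsilon_m\le2\,\mathrm{TV}(\mathsf L_\mu,\mathsf R_\mu)$. If $\mathsf L_\mu\ll\mathsf R_\mu$, the density of $\mathsf L^{(m)}$ is the conditional expectation of $d\mathsf L_\mu/d\mathsf R_\mu$ given $y_{0:m}$, so $\varepsilon_m\to0$ by martingale convergence. For seedless encoders, both items therefore follow from the next claim.

*Claim.* Let $\eta\in(0,1)$, and take $\varepsilon\le\eta$ from Proposition 5.5. If the encoder is reliable and $\varepsilon_m\le\mu^2\varepsilon$ for all $m\ge m_0$, then $T_e\ge1-9\eta$.

*Step 1: a window.* Fix $m\ge m_0$. For $k>m$, write $V_p=V_p(z_m,\dots,z_k)$. The event $\gamma_m=\gamma_k=1$ has probability $\mu^2$ under both $\mathsf L_\mu$ and $\mathsf L^{(m)}$. Conditioned on it, $\mathsf L^{(m)}$ gives $z_m$ its true law and continues by (1). So $V_\mu$ satisfies the TV hypothesis of Proposition 5.5.

With probability $(1-\mu)^m\mu^2$, packets $m$ and $k$ arrive and all packets before $m$ are dropped. This probability does not depend on $k$. By reliability, there is therefore a radius $M_0$ such that, for all large $k$, some function $\tilde x$ of $V_\mu$ satisfies $\mathbb P(\|x_k-\tilde x\|>M_0)\le\varepsilon^2/2$.

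*Step 2: from bits to the state.* Partition $\mathbb R^n$ by a uniformly shifted grid of cubes of side $s=2nM_0/\varepsilon^2$. Let $\psi$ assign an independent fair bit to each cube. Two points at distance at most $M_0$ lie in different cubes with probability at most $\varepsilon^2/2$. Thus $\mathbb P(\psi(x_k)\ne\psi(\tilde x))\le\varepsilon^2$.

By Markov's inequality, for $\psi$ outside a set of probability $\varepsilon$, the bit $\xi=\psi(x_k)$ is decoded from $V_\mu$ with error at most $\varepsilon$. By Proposition 5.5, the least error probability for $\psi(x_k)$ given $V_{\mu_e}$, averaged over $\psi$, is at most $\eta+\varepsilon\le2\eta$.

Let $x'$ be a sample from the posterior of $x_k$ given $V_{\mu_e}$, drawn independently of $\psi$. Since $2a(1-a)\le2\min(a,1-a)$, we have $\mathbb P(\psi(x')\ne\psi(x_k))\le4\eta$. Points at distance greater than $s\sqrt n$ receive different bits with probability $1/2$. Hence, for all large $k$,
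$$\mathbb P(\|x_k-x'\|>s\sqrt n)\le8\eta. \tag{9}$$

*Step 3: the endpoints.* Choose $\ell$ with $2(1-\mu_e)^\ell\le\eta$, and let $k$ be large. With probability at least $1-\eta$, the eavesdropper has a first reception $m$ in $[m_0,m_0+\ell)$ and a last reception $\tau$ in $(k-\ell,k]$. Given $(m,\tau)$, the indicators between them are still i.i.d. So (9) applies to the window $[m,\tau]$, with one radius for the finitely many possible $m$.

The eavesdropper outputs $A^{k-\tau}x'$. Its error is $A^{k-\tau}(x_\tau-x')$ plus the effect of fewer than $\ell$ process noises. Letting $M\to\infty$ in Definition 2 proves the claim.

Finally, let the encoder in item 1 have $K$ seeds. Given $\kappa=j$, it is a reliable seedless encoder, and its observation law is at most $K\mathsf L_\mu\ll\mathsf R_\mu$. An eavesdropper who knows $j$ thus has tracking probability one. An eavesdropper who always assumes $\kappa=1$ is right with probability $1/K$, so $T_e\ge1/K$. ∎
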